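# Valuing Near-Winners: Splitting Traffic Removes the Selective Winner's Curse for Any Number of Independent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections for the winner's curse appear to force a choice among bias, precision and regret. We show that most of this conflict disappears if the decision-maker may divide traffic among nearly tied arms and wants the value of that division. Take $K$ independent Gaussian arms with a known common standard error $\sigma$. We give a rule that deploys only arms within $\pi\sigma$ of the observed leader. Its deployed value has an exactly unbiased estimate with mean squared error at most $\sigma^2$, for every $K$ and all means. This is the error of a single arm named in advance. The rule has a finite-sample confidence interval whose length does not depend on $K$. Its worst-case regret is within $(\pi+3)\sigma$ of the minimax regret, which grows like $\sigma\sqrt{2\log K}$. Among all rules confined to arms within $h\sigma$ of the leader, the minimax mean squared error is of order $\sigma^2(1+\min\{\log K,h^{-2}\})$, and it equals $\sigma^2$ for $h\ge\pi$. If such a rule must deploy a single arm, its worst-case error diverges with $K$ for every fixed $h$. For balanced experiments with independent outcomes in $[0,1]$, a leave-one-out version is exactly unbiased and at least as precise as the noisiest arm's sample mean, with no further distributional assumption.

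**Keywords:** A/B Testing, Selection Bias, Regret, Stein's Identity, Cross-Fitting

## 1 Introduction

After an A/B test, a manager has to decide what to deploy and to say how well it will perform. The plug-in answer is to deploy the arm with the highest sample mean and to report that mean. The choice is hard to improve on. The report is too optimistic, because the leader owes part of its position to noise (Smith and Winkler, 2006).

Berman, Zhang and Zhao (2026) compare the available corrections on bias, mean squared error (MSE), coverage and regret, and find that none wins on every count. Cross-fitting removes the bias for the deployed treatment, but it selects on half of the data. They also show that its variance is inflated by the factor $1+1/\pi$ when two arms tie. Their findings leave open whether the conflict comes from the existing methods or from the problem itself.

We address this question for regret and for the *selective* objectives, which concern the value of what is deployed. The answer depends on whether all traffic must go to one arm. Say that a rule has *window* $h$ if it deploys only arms within $h$ standard errors of the observed leader. There are four contributions. The first three assume $K$ independent Gaussian arms with a known common standard error $\sigma$.

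First, we construct the *sine rule*. With window $\pi$, the value of its traffic split has an exactly unbiased estimate with MSE at most $\sigma^2$ (Theorem 1). No factor of $\log K$ appears in either the window or the error. Whenever the leader is ahead by $\pi\sigma$ or more, the rule and its estimate coincide with the plug-in.

Second, we control regret and coverage. The worst-case regret exceeds the minimax regret by at most a fixed multiple of $\sigma$, whereas two-fold cross-fitting multiplies it by at least $\sqrt2$ (Theorem 2). The confidence interval is valid for all means, including near ties, and its length is free of $K$ (Theorem 3).

Third, we prove lower bounds over all rules with a given window and all estimators (Theorem 4). They determine the minimax MSE exactly for $h\ge\pi$, and up to constants for every $h$. They also show that a rule with a fixed window and a fixed number of deployed arms has unbounded worst-case MSE as $K$ grows.

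Fourth, we remove normality and known variances for balanced experiments with independent outcomes in $[0,1]$, such as conversions (Theorem 5). Unbiasedness and the single-arm MSE bound hold for every $K$ and every sample size of at least two. If the window, measured in standard errors, grows at any rate and the largest outcome variance stays away from zero, a normal interval is asymptotically valid uniformly in $K$.

## 2 Related literature

One stream keeps the empirical winner and corrects the inference. Sackrowitz and Samuel-Cahn (1986) study minimax estimation of its mean. Andrews, Kitagawa and McCloskey (2024), Zrnic and Fithian (2025), and Shi and Barber (2026) construct intervals that are short when the winner is clear and lengthen when many arms are nearly tied. Theorem 4 shows that growth in the estimation error persists for every single-arm rule that stays near the leader.

A second stream changes the selection to make inference easier. Bakshi et al. (2026) draw winners from a softmax distribution and obtain conditional coverage, which we do not pursue. Their bound on the shortfall from the leader is the temperature times $\log K$. Bastani, Bastani and McLaughlin (2025) optimize policies for later statistical significance. Manski (2009) motivates fractional assignment by ambiguity.

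The closest methods evaluate a weighted average of arms. Zhang, Lee and Lei (2024) combine leave-one-out evaluation with exponential weights to build confidence sets for the best index. Luedtke and van der Laan (2016) evaluate a sequence of policies, each on later data. If that sequence uses exponential weights, online-to-batch conversion (Cesa-Bianchi, Conconi and Gentile, 2004) bounds the regret of its average by about $\sigma\sqrt{2\log K}$. Known tools thus already combine full-sample precision with first-order worst-case regret. However, the average includes the early policies, so it sends traffic to arms that finish far behind. What is new here is full-sample precision inside a window that does not grow with $K$, along with the matching lower bounds.

Several ingredients are borrowed. The correction term comes from Stein (1981). Gupta and Rusmevichientong (2021) apply it to smoothed data-driven decisions; see also Gupta, Huang and Rusmevichientong (2024). Our weights are a separable regularized argmax (Blondel, Martins and Niculae, 2020) and resemble the 1.5-entmax of Peters, Niculae and Martins (2019). Soloff, Barber and Willett (2024) give a set-valued argmax with dimension-free stability. The squared-sine shape is familiar from the minimization of Fisher information (Bickel, 1981). Our tail bound uses the Gaussian change of variables of Ramer (1974). The leave-one-out analysis follows the stability approach of Kale, Kumar and Vassilvitskii (2011) and Bayle et al. (2020).

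## 3 Decision making with traffic splits

A *split* is a vector $w$ of nonnegative traffic shares that sum to one. Arm $k$ is *deployed* if $w_k>0$. Splits fit both scenarios of Berman, Zhang and Zhao (2026).

**Vignette 1: Champion and challengers.** A firm moves some or all of its traffic from the current default to promising challengers. It needs the resulting lift over the default.

**Vignette 2: Mega-study.** An agency tests many messages and sends out the few that finish at the top. It needs the average outcome of that campaign.

### 3.1 Defining the winner's curse for a split

Until Section 5.4, the sample means are
$$X_k=\mu_k+\sigma Z_k,\qquad k=1,\dots,K,$$
where $K\ge2$, the $Z_k$ are independent standard normals, and the standard error $\sigma$ is known. Write $\mu^*=\max_k\mu_k$ and $X^*=\max_kX_k$.

A procedure returns a split $w$ and an estimate $\hat\theta$ of its value $\langle w,\mu\rangle$. The three quantities of Berman, Zhang and Zhao become
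$$WC_{select}=\hat\theta-\langle w,\mu\rangle,\qquad WC_{global}=\hat\theta-\mu^*,\qquad regret=\mu^*-\langle w,\mu\rangle .$$
Their identity $WC_{select}-WC_{global}=regret$ still holds. Two-fold cross-fitting already has this form: it is unbiased for the split that gives half of the traffic to each fold's winner.

A rule has **window** $h$ if $w_k>0$ implies $X_k\ge X^*-h\sigma$. The plug-in has window $0$. Let $R_K^*$ be the infimum, over all rules, of $\sup_\mu E[regret]$. Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $z=\Phi^{-1}(1-\alpha/2)$.

## 4 The sine rule

### 4.1 Weights

Define
$$\psi(u)=\begin{cases}0,&u\le0,\\ \sin^2(u/2),&0\le u\le\pi,\\ 1,&u\ge\pi.\end{cases}$$
For $x\in\mathbb R^K$, choose $\lambda$ and set $s(x)$ so that
$$s_k(x)=\psi(x_k-\lambda),\qquad \sum_k s_k(x)=1. \tag{1}$$
Let $d_k=\sqrt{s_k(1-s_k)}$ and $D=\operatorname{diag}(d)$. Ratios with denominator $\sum_kd_k$ are read as zero when $d=0$.

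> **Lemma 1 (A dimension-free smooth argmax).** The map $s$ is well defined and continuously differentiable. For every $K$ and $x$:
>
> (a) If $s_k(x)>0$, then $x_k>\max_jx_j-\pi$.
>
> (b) $\langle s(x),x\rangle\ge\max_jx_j-1$.
>
> (c) The Jacobian of $s$ is $J=D-dd^\top/\sum_kd_k$. It satisfies $0\preceq J\preceq\frac12I$ and
> $$\|s\|^2+\operatorname{tr}(J^2)\le1. \tag{2}$$

The function $\psi$ is chosen to solve $\psi^2+(\psi')^2=\psi$. An arm's squared share and its squared sensitivity to noise therefore add up to its share. Shares sum to one however many arms there are, which gives (2).

Near zero, $\psi(u)\approx u_+^2/4$. Equation (1) then resembles $\sum_k(x_k-\lambda)_+^2=\text{constant}$, the Gaussian form of the equation for the lower endpoint of the empirical likelihood interval of Berman, Zhang and Zhao. Each arm receives traffic roughly in proportion to its contribution to that deviance.

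### 4.2 Estimator

**Algorithm 1 (Sine rule with window $h>0$; default $h=\pi$).**

1. Set $\kappa=\pi/h$.
2. Deploy $w=s(\kappa X/\sigma)$. This takes one scalar root search.
3. With $d_k=\sqrt{w_k(1-w_k)}$, report
$$\hat\theta=\sum_kw_kX_k-\kappa\sigma\left(\sum_kd_k-\frac{\sum_kd_k^2}{\sum_kd_k}\right). \tag{3}$$

By Lemma 1, the rule has window $h$, and $\langle w,X\rangle\ge X^*-\sigma/\kappa$. At the default, the observed mean of the split is thus within one standard error of the leader's.

For example, take two arms, $h=\pi$ and $t=(X_1-X_2)/(2\sigma)$. If $|t|\ge\pi/2$, the procedure is the plug-in. Otherwise
$$w_1=\frac{1+\sin t}2,\qquad \hat\theta=\frac{X_1+X_2}2+\sigma\Big(t\sin t-\frac{\cos t}2\Big).$$

## 5 Analysis of the correction

### 5.1 Results

Theorems 1 to 3 concern Algorithm 1 in the model of Section 3.1. They hold for every $K\ge2$, $h>0$ and $\mu\in\mathbb R^K$. Put $\nu=\max\{1,\kappa\}$, so that $\nu=1$ when $h\ge\pi$. All proofs are in the Supplementary Materials.

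> **Theorem 1 (Bias and MSE).** $E[WC_{select}]=0$ and $E[WC_{select}^2]\le\nu^2\sigma^2$.

The MSE has two parts. One is the sampling variance of a fixed split, and the other is the cost of choosing the split from the data. Spreading traffic lowers the first part. For $h\ge\pi$, inequality (2) says that this saving always covers the second.

> **Theorem 2 (Regret).** Let $R_\mu(f)$ be the expected regret at $\mu$ of the plug-in run on a fraction $f$ of the sample, that is, with standard error $\sigma/\sqrt f$. Then:
>
> (a) $E[regret]\le\sigma\big(\sqrt{2\log K}+h/\pi\big)$.
>
> (b) $E[regret]\le R_\mu\big((1-\varepsilon)^2\big)+h\sigma/(\pi\varepsilon)$ for every $\varepsilon\in(0,1)$.
>
> (c) $E[regret]\le R_K^*+(h+h/\pi+2)\sigma$, and $R_K^*\sim\sigma\sqrt{2\log K}$ as $K\to\infty$.

Part (b) applies to each mean vector separately. Up to an additive term free of $K$, the sine rule selects as well as a sample split that spends any fixed fraction of the data on selection.

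> **Theorem 3 (Coverage).** Fix $\alpha\in(0,1)$. Let $\ell=\log(2/\alpha)$ and $\hat\theta_L=\hat\theta-\sigma\big(\nu\sqrt{2\ell}+\kappa\ell/2\big)$.
>
> (a) The interval $[\hat\theta_L,\ \hat\theta+\sigma\nu\sqrt{2\ell}]$ contains $\langle w,\mu\rangle$ with probability at least $1-\alpha$.
>
> (b) If $\alpha\le0.3$, the interval $\hat\theta\pm z\sigma$ contains $\langle w,\mu\rangle$ with probability at least $1-\alpha-3\pi/h$.
>
> (c) The interval $[\hat\theta_L,\ X^*+z\sigma]$ contains both $\langle w,\mu\rangle$ and $\mu^*$ with probability at least $1-\alpha$.

No pre-test for ties is involved. The constants are conservative: at $h=\pi$, the 95% interval in (a) has length about $7.3\sigma$ for every $K$. Part (b) shows that the ordinary single-arm interval becomes valid as the window widens, at a rate free of $K$. The length of the interval in (c) is an upper confidence bound for the realized regret.

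### 5.2 Limits of all corrections

> **Theorem 4 (Lower bounds).** There is an absolute constant $c>0$ with the following property. In the model of Section 3.1, take any rule with window $h\ge0$ and any estimator or interval, all possibly randomized.
>
> (a) $\sup_\mu E[WC_{select}^2]\ge\sigma^2\max\big\{1,\ c\min(\log K,h^{-2})\big\}$.
>
> (b) If the rule never deploys more than $m$ arms, then
> $$\sup_\mu E[WC_{select}^2]\ge \frac{c\,\sigma^2\sqrt{\log K}}{m\max(h,1)}.$$
>
> (c) Suppose the interval always has length at most $L$ and covers $\langle w,\mu\rangle$ with probability at least $1-\alpha$ at every $\mu$. Then $L\ge2z\sigma$. If $\alpha\le e^{-16}$, then also $L\ge c\,\sigma\min\{\sqrt{\log K},\ \log(1/\alpha)/h\}$.

The proof constructs priors under which every arm inside the window has a very uncertain mean. A rule can reduce this uncertainty only by averaging over many such arms. A narrow window or a cap on the number of arms prevents it from doing so.

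The plug-in has MSE at most $\sigma^2E\max_kZ_k^2=O(\sigma^2\log K)$. Taking the better of the plug-in and the sine rule therefore matches part (a).

> **Corollary 1 (The frontier).** In the model of Section 3.1, the minimax selective MSE over all procedures with window $h$ equals $\sigma^2$ if $h\ge\pi$. For all $h>0$ and $K\ge2$, it lies within absolute constant factors of
> $$\sigma^2\big(1+\min\{\log K,\ h^{-2}\}\big).$$

Similarly, part (c) shows that for small $\alpha$ the term of order $\ell/h$ in Theorem 3(a) cannot be removed uniformly in $K$.

### 5.3 Scenario-based recommendations

**Table 1: Guarantees for $K$ independent Gaussian arms**

| Method | Selective bias | Worst-case selective MSE | Worst-case regret | Window |
|---|---|---|---|---|
| Empirical winner, any correction | varies | $\ge c\sigma^2\log K$ | $\sim R_K^*$ | $0$ |
| Half-sample splitting | $0$ | $2\sigma^2$ | $\ge\sqrt2R_K^*$ | unbounded |
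| Two-fold cross-fitting | $0$ | $\ge(1+1/\pi)\sigma^2$ | $\ge\sqrt2R_K^*$ | unbounded |
| Sine rule, $h=\pi$ | $0$ | $\sigma^2$ | $\le R_K^*+(\pi+3)\sigma$ | $\pi$ |

*Note: The cross-fitting MSE bound comes from Berman, Zhang and Zhao (2026), with two arms tied and the rest far behind. The factor $\sqrt2$ arises because halving the sample multiplies $\sigma$ by $\sqrt2$.*

If only regret matters, nothing here displaces the plug-in. If the deployed value must also be reported, as in Vignette 2, the sine rule is unbiased and attains the minimax MSE among rules with a finite window.

In Vignette 1, let arm 1 be the champion. Then $\hat\theta-X_1$ is unbiased for the lift $\langle w,\mu\rangle-\mu_1$. For $h\ge\pi$, its MSE is at most $2\sigma^2E[1-w_1]$ (Appendix B). This never exceeds the variance of one prespecified comparison.

### 5.4 Robustness: unequal variances and constraints

The mechanism also applies to choosing several winners, spending a budget, or targeting by segment. Let $G(p)=\int_0^p2\arcsin\sqrt u\,du$.

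> **Proposition 1.** Let $X_k\sim N(\mu_k,\sigma_k^2)$ be independent, with known $0<\sigma_k\le\sigma$. Let $\mathcal P\subseteq[0,1]^K$ be nonempty, compact and convex. Define
> $$w(X)=\operatorname*{arg\,max}_{p\in\mathcal P}\Big\{\langle p,X\rangle-\sigma\sum_kG(p_k)\Big\},\qquad \hat\theta=\langle w,X\rangle-\sum_k\sigma_k^2\frac{\partial w_k}{\partial X_k}.$$
> Then $E[WC_{select}]=0$ and $E[WC_{select}^2]\le E\sum_kw_k\sigma_k^2$. Moreover, $\langle w,X\rangle\ge\langle p,X\rangle-\frac\pi2\sigma\sum_kp_k$ for every $p\in\mathcal P$.

When $\mathcal P$ is the simplex, these are the default sine weights. The MSE bound is then the traffic-weighted average of the arms' variances.

## 6 A/B testing platforms: bounded outcomes

Suppose each arm has $n\ge2$ outcomes $Y_{1k},\dots,Y_{nk}\in[0,1]$. All outcomes are independent, and those of arm $k$ share a distribution with mean $\mu_k$ and variance $v_k$. Let $v=\max_kv_k$, let $\bar Y_k$ be the sample means, and let $\hat v$ be the largest sample variance.

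Write $Y_i=(Y_{i1},\dots,Y_{iK})$ for row $i$. We replace the Stein correction with $n$-fold cross-fitting. For $0<\gamma\le1$, set
$$w^{(i)}=s\Big(\frac{\gamma}{\sqrt n}\sum_{j\ne i}Y_j\Big),\qquad w=\frac1n\sum_iw^{(i)},\qquad \hat\theta=\frac1n\sum_i\langle w^{(i)},Y_i\rangle .$$

> **Theorem 5 (Distribution-free guarantees).** In this model, the following hold for every $K\ge2$.
>
> (a) If $w_k>0$, then $\bar Y_k>\max_j\bar Y_j-\dfrac{\pi}{\gamma\sqrt n}-\dfrac1n$.
>
> (b) $E[WC_{select}]=0$ and $E[WC_{select}^2]\le v/n$.
>
> (c) $E[regret]\le\sqrt{\dfrac{\log K}{2(n-1)}}+\dfrac{\sqrt n}{\gamma(n-1)}$.
>
> (d) Fix $\alpha\in(0,1)$ and $v_0>0$, and let $\gamma=\gamma_n\to0$ at any rate. Then
> $$\liminf_{n\to\infty}\ \inf\ \Pr\Big(|WC_{select}|\le z\sqrt{\hat v/n}\Big)\ge1-\alpha,$$
> where the infimum is over all $K$ and all outcome distributions with $v\ge v_0$. The same bound holds for the event that $[\hat\theta-z\sqrt{\hat v/n},\ \max_k\bar Y_k+z\sqrt{\hat v/n}]$ contains both $\langle w,\mu\rangle$ and $\mu^*$.

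The folds are still correlated, for the reason that Berman, Zhang and Zhao identify at a two-arm tie. A discrete form of (2) shows that their total covariance never exceeds the variance saved by spreading traffic. No relation between $K$ and $n$ is needed.

## 7 Conclusion

With independent Gaussian arms, a decision-maker who deploys one arm near the top faces a worst-case estimation error that grows with the number of arms tested. One who can share traffic among the arms within $\pi$ standard errors of the top does not. The value of that split can be reported without bias and as precisely as the mean of a prespecified arm, at a bounded additive cost in worst-case regret.

The results have limits. They concern the value of the split and not the mean of each deployed arm. Unbiasedness and coverage are unconditional, and we claim no optimality for the global objectives. The additive regret term need not be small for moderate $K$. In Section 6 the window scales with the range of the outcomes, so it is wide for rare conversions. Finally, we do not know the smallest window at which MSE $\sigma^2$ is attainable for all $K$. Our bounds show that it is positive and at most $\pi$.

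---

# Supplementary Materials

In Appendices B to E we rescale so that $\sigma=1$. We write $e_k$ for the $k$th unit vector. The standard concentration inequalities used below can be found in Boucheron, Lugosi and Massart (2013). We also use the following fact about symmetric matrices:
$$0\preceq A\preceq B\quad\Longrightarrow\quad \operatorname{tr}A^2\le\operatorname{tr}AB\le\operatorname{tr}B^2. \tag{A.1}$$

## A Properties of the sine weights

### A.1 Proof of Lemma 1

The function $\psi$ is nondecreasing and continuously differentiable, with $\psi'=\sqrt{\psi(1-\psi)}$. Let $j$ index a largest coordinate of $x$, and call $x_j-\max_{k\ne j}x_k$ the *lead*. The sum in (1) is $0$ at $\lambda=x_j$ and at least $1$ at $\lambda=x_j-\pi$. So a root exists in $[x_j-\pi,x_j]$.

**Case 1: the lead is at least $\pi$.** If a root had $\lambda<x_k$ for some $k\ne j$, then $x_j-\lambda>\pi$ and the sum would exceed one. Hence every root gives $s=e_j$.

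**Case 2: the lead is below $\pi$.** At a root, no term equals one, because the other terms would then vanish and the lead would be at least $\pi$. So some term lies in $(0,1)$. The sum is nonincreasing in $\lambda$ and has derivative $-\sum_kd_k<0$ at any root, so the root is unique. The implicit function theorem gives $\partial\lambda/\partial x_k=d_k/\sum_ld_l$, and hence $J=D-dd^\top/\sum_kd_k$.

By Cauchy–Schwarz, $0\preceq J\preceq D$, and $D\preceq\frac12I$. By (A.1),
$$\operatorname{tr}J^2\le\sum_ks_k(1-s_k)=1-\|s\|^2 .$$

**Smoothness.** The vector $s(x)$ is unique, roots can be chosen locally bounded, and a limit of roots is a root. So $s$ is continuous. Where the lead exceeds $\pi$, it is locally constant. As the lead approaches $\pi$ from below, $\|s\|\to1$, and the last display gives $J\to0$. The set where the lead equals $\pi$ lies in finitely many hyperplanes, and the derivative extends continuously across it. Thus $s$ is continuously differentiable everywhere, and (c) holds.

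**Parts (a) and (b).** Both are immediate in Case 1. In Case 2, put $u=x_j-\lambda\in(0,\pi)$. An arm with $s_k>0$ has $x_k>\lambda=x_j-u$, which gives (a). The arms other than $j$ have total weight $\cos^2(u/2)$. Therefore
$$x_j-\langle s,x\rangle\le u\cos^2(u/2)\le2\tan(u/2)\cos^2(u/2)=\sin u\le1.\qquad\blacksquare$$

### A.2 A discrete form of (2)

**Lemma 2.** Let $x$ and $x'$ differ only in coordinate $k$, and by at most $\eta$. Put $a=s(x)$ and $a'=s(x')$. Then
$$\|a-a'\|^2\le2(a_k-a_k')^2,\qquad (a_k-a_k')^2\le\frac{\eta^2}2\big[a_k(1-a_k')+a_k'(1-a_k)\big].$$

*Proof.* The off-diagonal entries of $J$ are nonpositive. So the coordinates other than $k$ all move in one direction, by a total of $|a_k-a_k'|$. This gives the first bound.

Next, $0\le J_{kk}\le d_k$. Hence $\arcsin\sqrt{s_k}$ is continuous and nondecreasing in $x_k$, with derivative $J_{kk}/(2d_k)\le\frac12$ wherever $0<s_k<1$. We can thus write $a_k=\sin^2\beta$ and $a_k'=\sin^2\beta'$ with $|\beta-\beta'|\le\eta/2$. The second bound follows from
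$$a_k-a_k'=\sin(\beta-\beta')\sin(\beta+\beta'),\qquad \sin^2(\beta+\beta')\le2\big(\sin^2\beta\cos^2\beta'+\cos^2\beta\sin^2\beta'\big).\qquad\blacksquare$$

## B Bias, MSE and coverage

Let $u:\mathbb R^K\to\mathbb R^K$ be bounded and Lipschitz, with Jacobian $A$. Define $\delta(u)=\langle u(Z),Z\rangle-\operatorname{tr}A(Z)$. The first- and second-order Stein identities (Stein, 1981; Bellec and Zhang, 2021) state that
$$E\,\delta(u)=0,\qquad E\,\delta(u)^2=E\|u(Z)\|^2+E\operatorname{tr}\big(A(Z)^2\big). \tag{A.2}$$

Take $u(\zeta)=s(\kappa(\mu+\zeta))$, so that $A=\kappa J$. The correction in (3) equals $\operatorname{tr}A$, so $WC_{select}=\delta(u)$. By Lemma 1,
$$0\preceq A\preceq\tfrac\kappa2I,\qquad \operatorname{tr}A^2\le\kappa^2(1-\|u\|^2),\qquad \|u\|^2+\operatorname{tr}A^2\le\nu^2. \tag{A.3}$$

### B.1 Proof of Theorem 1

Combine (A.2) and (A.3). $\blacksquare$

For the lift in Section 5.3, apply (A.2) to $u-e_1$. When $\kappa\le1$, we have $\|u-e_1\|^2+\operatorname{tr}A^2\le2(1-u_1)$.

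### B.2 Proof of Theorem 3

**Part (a).** Put $b=\kappa/2$ and fix a real $t<1/b$. The map $\zeta\mapsto\zeta-tu(\zeta)$ has symmetric Jacobian $I-tA\succeq(1-t_+b)I\succ0$, so it is injective. Integrating the standard normal density over its image and changing variables gives
$$E\Big[\exp\big(t\langle u,Z\rangle-\tfrac12t^2\|u\|^2\big)\det(I-tA)\Big]\le1 .$$
Each eigenvalue $a\in[0,b]$ of $A$ satisfies
$$\log(1-ta)\ge-ta-\frac{t^2a^2}{2(1-t_+b)} .$$
Summing over the eigenvalues and using (A.3),
$$E\,e^{t\delta(u)}\le\exp\Big(\frac{\nu^2t^2}{2(1-t_+b)}\Big).$$
Apply Chernoff's bound with $t=\sqrt{2\ell}/(\nu+b\sqrt{2\ell})$ for the upper tail and $t=-\sqrt{2\ell}/\nu$ for the lower tail. This yields
$$\Pr\big(\delta(u)>\nu\sqrt{2\ell}+b\ell\big)\le e^{-\ell},\qquad \Pr\big(\delta(u)<-\nu\sqrt{2\ell}\big)\le e^{-\ell}.$$
Since $e^{-\ell}=\alpha/2$, part (a) follows.

**Part (b).** We may assume $\kappa\le1$, and $\alpha\le0.3$ gives $z\ge1$. Let $\bar u=E\,u(Z)$ and $\tau=\|\bar u\|\in(0,1]$. Then
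$$\delta(u)=\tau Z_0+\xi,\qquad Z_0=\langle\bar u,Z\rangle/\tau\sim N(0,1),\qquad \xi=\delta(u-\bar u).$$
The Gaussian Poincaré inequality gives $E\|u-\bar u\|^2\le E\operatorname{tr}A^2$. By (A.2), (A.3) and Jensen's inequality,
$$E\xi^2\le2E\operatorname{tr}A^2\le2\kappa^2(1-\tau^2).$$
Put $y=\sqrt{z^2-\kappa}$. Then $(z-\tau y)^2=(1-\tau^2)\kappa+(y-\tau z)^2$. Chebyshev's inequality now gives
$$\Pr(|\delta(u)|>z)\le\Pr(|Z_0|>y)+\Pr(|\xi|>z-\tau y)\le\Pr(|Z_0|>y)+2\kappa .$$
Finally, $z-y=\kappa/(z+y)\le\kappa$, so $\Pr(|Z_0|>y)\le\alpha+2\varphi(0)\kappa\le\alpha+\kappa$.

**Part (c).** Let $k^*$ be a best arm. Each of the events $\hat\theta_L>\langle w,\mu\rangle$ and $\mu^*>X_{k^*}+z$ has probability at most $\alpha/2$. Outside them, $\hat\theta_L\le\langle w,\mu\rangle\le\mu^*\le X^*+z$. $\blacksquare$

## C Regret: proof of Theorem 2

Lemma 1(b) gives
$$\langle w,X\rangle\ge X^*-1/\kappa. \tag{A.4}$$

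**Part (a).** We have
$$regret=\mu^*-\langle w,X\rangle+\langle w,Z\rangle\le-Z_{k^*}+1/\kappa+\max_kZ_k .$$
Take expectations and use $E\max_kZ_k\le\sqrt{2\log K}$.

**Part (b).** Let $j$ maximize $X_k-\varepsilon\mu_k=(1-\varepsilon)\big(\mu_k+Z_k/(1-\varepsilon)\big)$. Then $j$ is the plug-in choice at standard error $1/(1-\varepsilon)$. By (A.4),
$$X_j-\varepsilon\mu_j\ge\langle w,X-\varepsilon\mu\rangle\ge X_j-1/\kappa-\varepsilon\langle w,\mu\rangle .$$
Hence $\langle w,\mu\rangle\ge\mu_j-1/(\kappa\varepsilon)$. Take expectations.

**Part (c).** Let $M=\max_{k\ge2}Z_k$, and let $m\ge0$ be its median. Define
$$\rho(x)=\sup_{g\ge0}g\,\Phi(x-g).$$
This function is nondecreasing. The bound $g\le(g-t)_++t$ gives $\rho(x+t)\le\rho(x)+t$ for $t\ge0$. Markov's inequality gives $\rho(x)\le E(x+Z_1)_+\le x_++0.4$.

*Step 1: the sine rule.* Relabel and translate so that $\mu_1=\mu^*=0$. Let $U=\max_{k\ge2}X_k$, so that $U\le M$. For $k\ge2$,
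$$-\mu_k=Z_k-X_k\le(M-U)+(X^*-X_k).$$
By (A.4), $regret\le(M-U)(1-w_1)+1/\kappa$. By Lemma 1(a), $w_1<1$ requires $Z_1<U+h$. Since $Z_1$ is independent of $(M,U)$,
$$E[regret]\le E\big[(M-U)\Phi(U+h)\big]+1/\kappa\le E\rho(M+h)+1/\kappa .$$
Gaussian concentration gives $\Pr(M>m+t)\le1-\Phi(t)$ for $t\ge0$, so $E(M-m)_+\le0.4$. Therefore
$$E[regret]\le\rho(m-1)+1.4+h+1/\kappa. \tag{A.5}$$

*Step 2: any rule.* Draw $\mu$ uniformly from $\{ge_1,\dots,ge_K\}$. The posterior mean of $\mu_k$ is largest at the empirical winner. Every rule therefore has Bayes regret at least $g\Pr(M>Z_1+g)$. Optimizing over $g$,
$$R_K^*\ge\rho(m-1)\Pr(M\ge m-1).$$
Let $\Lambda=-\log\Phi$. Since $\Phi\Lambda\le1-\Phi$,
$$(\log\Lambda)'(x)\le-\frac{\varphi(x)}{1-\Phi(x)}\le-x .$$
Thus $\Lambda(m-1)\ge e^{m-1/2}\Lambda(m)\ge m\Lambda(m)$. Because $(K-1)\Lambda(m)=\log2$, it follows that $\Pr(M<m-1)\le2^{-m}$. Also $\rho(m-1)\le\max(0.4,m)$, and $\max(0.4,m)\,2^{-m}\le0.6$. Hence
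$$R_K^*\ge\rho(m-1)-0.6. \tag{A.6}$$

Combining (A.5) and (A.6) proves the regret bound. As $K\to\infty$, we have $\rho(m-1)\sim m\sim\sqrt{2\log K}$. The argument of part (a), applied to the plug-in, gives $R_K^*\le\sqrt{2\log K}$. Hence $R_K^*\sim\sqrt{2\log K}$. $\blacksquare$

## D Lower bounds: proof of Theorem 4

We use priors with independent coordinates. Given the data and any external randomization, the split is fixed and the means remain independent. The worst-case MSE is therefore at least
$$E\sum_kw_k^2\operatorname{Var}(\mu_k\mid X_k). \tag{A.7}$$

Two of the constructions share a counting step. Suppose that, under a prior for one arm, an observation is at least $x_0$ with probability $S>0$, and lies in a set $I\subseteq[x_0,\infty)$ with probability $p$. Suppose also that $K\ge1/S$.

Give this prior to $N=\lceil1/(2S)\rceil\le1/S$ *active* arms. Give the other arms a fixed mean so low that, with probability at least $\frac12$, all of them are observed below $x_0-h$. Let $\mathcal E$ be the event that this happens, that one active arm lies in $I$, and that all other active arms lie below $x_0$. Since $NS\ge\frac12$ and $(N-1)S\le\frac12$,
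$$\Pr(\mathcal E)\ge\tfrac12Np(1-S)^{N-1}\ge\frac p{8S}. \tag{A.8}$$

### D.1 One arm far ahead

Let $\mu_k=0$ for $k\ge2$, and let $\mu_1\sim N(t,\tau^2)$. As $t\to\infty$, the window forces $w=e_1$ with probability tending to one. The posterior of $\mu_1$ is normal with variance $\tau^2/(1+\tau^2)$.

Now let $\tau\to\infty$. By (A.7), the worst-case MSE is at least $1$. In the same limit, an interval of length at most $L$ has average coverage at most $2\Phi(L/2)-1$. Hence $L\ge2z$.

### D.2 Narrow windows: parts (a) and (c)

Let $1\le\Delta\le\sqrt{(\log K)/6}$. An active arm has mean $\Delta$ or $0$, with prior odds $e^{-3\Delta^2/2}$ on $\Delta$. At observation $x$, the posterior odds are $e^{\Delta(x-2\Delta)}$. On $I=[2\Delta,2\Delta+1/\Delta]$ they lie in $[1,e]$. There, each of the two values has posterior probability above $\frac14$, and the posterior variance is at least $\Delta^2/6$.

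Take $x_0=2\Delta-h$. The marginal density $f$ satisfies
$$(\log f)'(x)=E[\mu_k\mid X_k=x]-x\in[-x,\ \Delta-x].$$
This derivative is at least $-2\Delta$ to the left of $2\Delta$, at most $-\Delta$ to the right of $2\Delta$, and at least $-3\Delta$ on $I$. Consequently
$$S\le f(2\Delta)\Big(\frac{e^{2h\Delta}-1}{2\Delta}+\frac1\Delta\Big)\le\frac{f(2\Delta)e^{2h\Delta}}\Delta,\qquad p\ge\frac{f(2\Delta)e^{-3}}\Delta .$$
Since $S\ge p$ and $f(2\Delta)\ge\varphi(2\Delta)$, we have
$$1/S\le\sqrt{2\pi}\,\Delta\, e^{3+2\Delta^2}\le e^{6\Delta^2}\le K .$$
So (A.8) applies and gives $\Pr(\mathcal E)\ge e^{-6-2h\Delta}$. On $\mathcal E$, the arm in $I$ leads by more than $h$ and must receive all traffic.

**Part (a).** By (A.7), the worst-case MSE is at least $\Delta^2e^{-6-2h\Delta}/6$. Take $\Delta=\min\{1/h,\sqrt{(\log K)/6}\}$ if this is at least one. Otherwise $\min(\log K,h^{-2})\le6$, and Section D.1 suffices.

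**Part (c).** An interval shorter than $\Delta$ misses at least one of the values $0$ and $\Delta$. If $L<\Delta$, the average miscoverage is thus at least $\Pr(\mathcal E)/4>e^{-8-2h\Delta}$. Take
$$\Delta=\min\Big\{\frac{\log(1/\alpha)}{4h},\ \sqrt{\frac{\log K}6}\Big\}$$
if this is at least one. For $\alpha\le e^{-16}$, the miscoverage would exceed $e^{-8}\sqrt\alpha\ge\alpha$. Hence $L\ge\Delta$. If the displayed minimum is below one, use $L\ge2z\ge1$.

### D.3 Few deployed arms: part (b)

Put $H=\max(h,1)$, $a=\sqrt{(\log K)/11}$ and $V=a/H$. If $V<1$, Section D.1 suffices. So assume $V\ge1$.

Give an active arm the prior density proportional to $\exp\{(1-1/V)\theta^2/2\}$ on $[-4a,0]$. Completing the square shows that the posterior at observation $x$ is $N(Vx,V)$ truncated to $[-4a,0]$. For a constant $B$, the marginal density is
$$f(x)=B\,e^{(V-1)x^2/2}q(x),\qquad q(x)=\Pr\big(N(Vx,V)\in[-4a,0]\big).$$

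*Posterior variance.* For $x\in[-3H,-H]$, the point $Vx$ is at distance at least $a\ge\sqrt V$ from both endpoints. Hence $q(x)\ge\frac23$, and the posterior density is at most $3/(2\sqrt{2\pi V})$. A density bounded by $C$ has variance at least $1/(12C^2)$. So the posterior variance is at least $V/5$ throughout $[-3H,-H]$.

*Location of the leader.* Take $x_0=-2H$ and $I=[-2H,-H]$, and put $b=BHe^{(V-1)H^2/2}$. Then $p\ge2b/3$, and $[-H,0]$ has probability at most $b$. For $x>0$, we have $q(x)\le\frac12e^{-Vx^2/2}$, so $(0,\infty)$ has probability at most $B\le b$. Thus $S\le p+2b\le4p$.

The prior gives $[-1,0]$ probability at least $e^{-8a^2}/(4a)$, so $S\ge e^{-8a^2}/(8a)$. Since $a\ge1$, it follows that $1/S\le e^{11a^2}=K$. By (A.8), $\Pr(\mathcal E)\ge1/32$.

*Conclusion.* On $\mathcal E$, every deployed arm is active and is observed in $[-3H,-H]$. A split on at most $m$ arms has $\sum_kw_k^2\ge1/m$. By (A.7), the worst-case MSE is at least $V/(160m)$. $\blacksquare$

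## E Unequal variances and constraints: proof of Proposition 1

The function $G$ is continuously differentiable on $[0,1]$, with $G''(p)=1/\sqrt{p(1-p)}\ge2$ in the interior. By strong convexity, $w(x)$ is unique and Lipschitz, and it is the gradient of the convex optimal-value function. Its Jacobian $J$ exists and is symmetric positive semidefinite almost everywhere.

Fix such a point $x$, and let $w=w(x)$ and $w'=w(x+t\xi)$. Adding the first-order conditions at the two points gives
$$t\langle\xi,w'-w\rangle\ge\sum_k(w_k'-w_k)\big(G'(w_k')-G'(w_k)\big).$$
Let $d_k=\sqrt{w_k(1-w_k)}$ and $D=\operatorname{diag}(d)$, and fix $\varepsilon>0$. For small $t$, the right side is at least $\sum_k(w_k'-w_k)^2/(d_k+\varepsilon)$. Dividing by $t^2$ and letting $t\to0$ gives
$$J\succeq J(D+\varepsilon I)^{-1}J .$$
So $C=(D+\varepsilon I)^{-1/2}J(D+\varepsilon I)^{-1/2}$ satisfies $C^2\preceq C$, and hence $C\preceq I$. Letting $\varepsilon\to0$ gives $J\preceq D$.

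Let $\Sigma=\operatorname{diag}(\sigma_k^2)$ and $u(\zeta)=\Sigma^{1/2}w(\mu+\Sigma^{1/2}\zeta)$. Then $WC_{select}=\delta(u)$, which has mean zero. The Jacobian of $u$ is $\Sigma^{1/2}J\Sigma^{1/2}\preceq\Sigma D$. By (A.1), (A.2) and $\sigma_k\le1$,
$$E[WC_{select}^2]\le E\sum_k\big[\sigma_k^2w_k^2+\sigma_k^4w_k(1-w_k)\big]\le E\sum_k\sigma_k^2w_k .$$
The last claim follows from the optimality of $w$ and $0\le G(p)\le pG(1)=\pi p/2$. $\blacksquare$

## F Bounded outcomes: proof of Theorem 5

Put $\eta=\gamma/\sqrt n$, $\epsilon_i=Y_i-\mu$, $W=w^{(1)}$ and $Q=1-E\|W\|^2$. Let $E_i$ denote integration over row $i$ alone.

**Part (a).** Suppose $w_k^{(i)}>0$. By Lemma 1(a), the total of arm $k$ without row $i$ trails every other such total by less than $\pi/\eta$. Restoring row $i$ changes each difference by at most one. Divide by $n$.

**Part (b).** *Step 1: stability.* Let $W^{[k]}$ be $W$ recomputed with $Y_{2k}$ replaced by an independent copy. Put
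$$t_k=\tfrac12E\big(W_k-W_k^{[k]}\big)^2,\qquad q_k=E[W_k(1-W_k)] .$$
Then $\sum_kq_k=Q$. The pair $(W,W^{[k]})$ is exchangeable, so $E[W_k(1-W_k^{[k]})]=q_k+t_k$. The second bound of Lemma 2 gives $2t_k\le\eta^2(q_k+t_k)$. The first bound then gives
$$\beta:=\frac12\sum_kE\|W-W^{[k]}\|^2\le2\sum_kt_k\le\frac{2\eta^2Q}{2-\eta^2}\le\frac{\gamma^2Q}{n-1}.$$

The Efron–Stein inequality bounds a variance by half the sum of the expected squared changes from resampling each independent input. Apply it to each coordinate of $W$, first over row 2 and then over rows $2,\dots,n$:
$$E\|W-E_2W\|^2\le\beta,\qquad E\|W-EW\|^2\le(n-1)\beta\le\gamma^2Q. \tag{A.9}$$

*Step 2: covariance between folds.* For a fixed vector $a$, define
$$T(a)=\frac1n\sum_i\langle w^{(i)}-a,\epsilon_i\rangle .$$
Then $WC_{select}=T(0)$. Each summand has mean zero because $w^{(i)}$ is independent of row $i$. This proves unbiasedness.

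The coordinates of $\epsilon_i$ are independent, so each summand has second moment at most $vE\|W-a\|^2$. For a cross term,
$$E\big[\langle w^{(1)}-a,\epsilon_1\rangle\langle w^{(2)}-a,\epsilon_2\rangle\big]=E\big[\langle w^{(1)}-E_2w^{(1)},\epsilon_1\rangle\langle w^{(2)}-E_1w^{(2)},\epsilon_2\rangle\big].$$
To see this, first replace $a$ by $E_2w^{(1)}$ in the first factor. The removed term depends on row 2 only through $\epsilon_2$, so it has mean zero. Then treat the second factor in the same way, using row 1.

By Cauchy–Schwarz and (A.9), the cross term is at most $v\beta$. Therefore
$$nE\,T(a)^2\le v\big(E\|W-a\|^2+\gamma^2Q\big). \tag{A.10}$$
At $a=0$, the right side equals $v(1-Q+\gamma^2Q)\le v$.

**Part (c).** Let $\tilde X$ be the vector of means of rows $2,\dots,n$. Lemma 1(b) gives $\langle W,\tilde X\rangle\ge\tilde X_{k^*}-1/(\eta(n-1))$. Since $Ew=EW$,
$$E[regret]\le\frac1{\eta(n-1)}+E\max_k(\tilde X_k-\mu_k).$$
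By Hoeffding's lemma, the last term is at most $\sqrt{\log K/(2(n-1))}$.

**Part (d).** Take any sequence of experiments with $n\to\infty$ and $v\ge v_0$, where $K$ may vary freely. With $\bar w=EW$,
$$\sqrt{n/v}\;WC_{select}=\frac1{\sqrt{nv}}\sum_i\langle\bar w,\epsilon_i\rangle+\sqrt{n/v}\;T(\bar w).$$
By (A.9) and (A.10), the last term has second moment at most $2\gamma_n^2\to0$.

The first term has variance at most one. Its summands are independent, centered and bounded by $1/\sqrt{nv_0}$. By Lindeberg's theorem, every subsequence has a further subsequence along which it converges in distribution to $N(0,\tau^2)$, for some $\tau\in[0,1]$.

Also, $\hat v$ is at least the sample variance of an arm with variance $v$. So $\hat v/v\ge1-o_p(1)$. It follows that each of the events
$$WC_{select}>z\sqrt{\hat v/n},\qquad WC_{select}<-z\sqrt{\hat v/n}$$
has probability at most $\alpha/2+o(1)$. The sequence of experiments was arbitrary, which proves the uniform statement.

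The same central limit argument, with $e_{k^*}$ in place of $\bar w$, gives $\Pr\big(\mu^*>\bar Y_{k^*}+z\sqrt{\hat v/n}\big)\le\alpha/2+o(1)$. Since $\langle w,\mu\rangle\le\mu^*$, the claim for the joint interval follows. $\blacksquare$
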